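# Limits of Characterizing Proper Rationalizability by Closest Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perea and Roy (2017) characterize $\varepsilon$-proper rationalizability by letting a player explain each choice of the opponent with the closest utility function that makes it optimal. Liu (2018) observed that under lexicographic beliefs no function need be closest in the Euclidean distance, and weakened the condition. We ask which belief-independent distances restore the condition, so that it yields exactly the properly rationalizable choices in all games on a given finite two-person game form. Suppose that a player has $n\ge3$ choices and her opponent at least two. The distance on her utility functions cannot be both symmetric and translation invariant, even if it takes values in an arbitrary linearly ordered set. If it is translation invariant and additive over her choices, its two directions must somewhere differ by a factor greater than $n-2$, and this threshold is sharp. Without translation invariance, an integer-valued ordinal metric works. Finally, under any distances that work on the $n\times n$ game form, a player with coordination payoffs needs at least $(2^n-2)/n$ utility functions to cover all possible payoffs of her opponent. The ordinal metric needs at most $2^n-1$.

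## 1 Introduction

A cautious player regards every choice of her opponent as possible, including choices that the opponent has no reason to make. *Proper rationalizability* treats such choices as mistakes and requires a worse mistake to be infinitely less likely than a better one. It grew out of Myerson's (1978) proper equilibrium and was introduced by Schuhmacher (1999). Asheim (2001) formulated it with the lexicographic beliefs of Blume et al. (1991).

A player can also account for an unexpected choice by doubting the opponent's utility function. Perea and Roy (2017) showed that, for probabilistic beliefs, the two accounts lead to the same belief hierarchies. They impose three conditions. A player is cautious. She regards utility functions nearer to the original one as much more likely. And she explains each choice by a *closest* utility function for which that choice is optimal. The last condition is a principle of minimal revision. It does not mention how the opponent ranks her suboptimal choices, and yet it recovers that ranking.

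Liu (2018) carried this approach over to lexicographic beliefs, with one exception. Her Example 3.1 shows that a closest utility function in the Euclidean distance need not exist. She therefore replaced minimal revision by the assumption that better choices are supported by nearer utility functions.

This paper asks whether minimal revision can be restored by changing the distance. An example shows that existence is only part of the difficulty.

**Example 1.1 (Closest functions that lose the ranking).** A player has the utility function in Table 1 and deems $L$ infinitely more likely than $R$. She prefers $a$ to $b$ and $b$ to $c$.

*Table 1. A ranking that depends on the second level of the belief*

| $u$ | $L$ | $R$ |
|---|---|---|
| $a$ | 1 | 0 |
| $b$ | 0 | 1 |
| $c$ | 0 | 0 |

In the Euclidean distance, the cheapest way to make $b$ optimal is to set $u(a,L)$ and $u(b,L)$ to $1/2$. The cheapest way to make $c$ optimal is to set $u(a,L)$ and $u(c,L)$ to $1/2$. Both closest functions exist, but they are equally far from $u$. Counting changed entries fails in the same way, since one raised entry makes either choice optimal.

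Now charge 1 for lowering an entry and 2 for raising one. Then $b$ costs 1 and $c$ costs 2, and the ranking is recovered.

Call a pair of distances, one for each player, *adequate* for a two-person game form if the three conditions of Perea and Roy, read lexicographically, give exactly the properly rationalizable choices in every game on that form. Distances may depend on the game form but not on beliefs. Our results form two groups. In both, the player under consideration has $n\ge 3$ choices and her opponent at least two.

The first group shows that the asymmetry in Example 1.1 is unavoidable for translation invariant distances. No adequate distance is both symmetric and translation invariant (Theorem 4.1). This excludes all norms and all entrywise Hamming distances. It also excludes symmetric translation invariant distances with lexicographic or non-Archimedean values, which might seem the natural remedy. For additive distances we find the exact amount of asymmetry required: a bound $d(u,v)\le K\,d(v,u)$ is compatible with adequacy if and only if $K>n-2$ (Theorem 4.2).

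The second group drops translation invariance. We construct an adequate metric that depends only on the preferences the utility functions represent (Theorem 4.3). Minimal revision can therefore be restored with a true metric. However, any restoration requires a large amount of payoff uncertainty. For an $n\times n$ coordination payoff, a set of utility functions that serves against all payoffs of the opponent has at least $(2^n-2)/n$ members, whatever adequate distances are used (Theorem 4.4). Our metric needs at most $2^n-1$, while Liu's weaker condition needs only $n$.

The closest earlier results are Liu's Example 3.1, which concerns one distance and one belief, and her Section 5.4, which proposes an ordinal distance that depends on the belief and is used with her weaker condition. We know of no earlier impossibility result or lower bound for general distances. Our Theorems 4.1, 4.2(a) and 4.4 assume only that the right *choices* are obtained, so they also apply to characterizations of belief hierarchies.

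Several ideas are borrowed. The splitting and merging of types in Lemma 3.1 is Liu's. The counting of disjoint intervals in Sections 4.4 and 5.2 is Debreu's (1954) argument that a lexicographic order has no numerical representation. Our constructions track the set of choices preferred to a given choice, as do the preference restrictions of Perea (2011) and Asheim and Perea (2019). The link between payoff uncertainty and cautious behavior goes back at least to Dekel and Fudenberg (1990).

Sections 2 and 3 set up the two kinds of epistemic model. Section 4 states and proves the theorems, Section 5 discusses variants, and Section 6 proves the lemmas.

## 2 Epistemic Model with Complete Information

Fix a game form $G=(C_1,C_2)$, where $C_i$ is a finite set of $n_i\ge2$ choices. The opponent of $i$ is $j$. Let $V_i$ be the set of all functions $C_i\times C_j\to\mathbb R$. For $v\in V_i$, the vector $v(c)\in\mathbb R^{C_j}$ is the *row* of $c$. A *game* on $G$ is a pair $(u_1,u_2)\in V_1\times V_2$. We write $e_x$ for the unit vector with a 1 in coordinate $x$.

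A *lexicographic belief* on a finite set is a finite sequence of probability distributions on it. The *level* of an element is the first index at which it has positive probability, or $\infty$ if there is none. An element is *deemed possible* if its level is finite, and the belief has *full support* if all elements are. We write $x\gg y$ ("$x$ is infinitely more likely than $y$") if $x$ has a smaller level than $y$.

A lexicographic belief $\mu$ on $C_j$ induces a weak order $\ge_\mu$ on $\mathbb R^{C_j}$, which compares sequences of expectations lexicographically. Under $(v,\mu)$, choice $b$ is *preferred* to $c$ if $v(b)>_\mu v(c)$, and $c$ is *optimal* if no choice is preferred to it. Choice $b$ *weakly dominates* $c$ if $v(b)-v(c)$ is nonnegative and nonzero. In that case $b$ is preferred to $c$ under every full-support belief.

A *listing* of $C_j$ is an ordering $\pi=(\pi_1,\dots,\pi_{n_j})$ of its elements. We identify it with the corresponding sequence of point masses. Thus $g>_\pi0$ if and only if the first nonzero entry of $g$, in the order $\pi$, is positive. In particular, $\ge_\pi$ is a linear order.

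**Definition 2.1 (Model with complete information).** A *model with complete information* $(T_i,\lambda_i)_{i=1,2}$ consists of finite nonempty sets of types $T_i$ and, for each $t_i\in T_i$, a lexicographic belief $\lambda_i(t_i)$ on $C_j\times T_j$. We write $\mu(t_i)$ for its level-by-level marginal on $C_j$, and $T_j(t_i)$ for the set of types occurring in pairs that $t_i$ deems possible. In the game $(u_1,u_2)$, the preferences of $t_i$ are those of $(u_i,\mu(t_i))$.

A type $t_i$ is *cautious* if it deems all of $C_j\times T_j(t_i)$ possible. It *respects preferences* if it deems $(b,t_j)\gg(c,t_j)$ whenever $t_j\in T_j(t_i)$ prefers $b$ to $c$.

**Definition 2.2 (Proper rationalizability).** A model is *proper* if all its types are cautious and respect preferences. A choice is *properly rationalizable* if it is optimal for a type in some proper model.

This is the usual definition by common full belief (Perea, 2012). Indeed, if a type expresses common full belief in these properties, we may discard all types that cannot be reached from it.

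For listings $\pi$ of $C_j$ and $\alpha$ of $C_i$, *the model $(\pi,\alpha)$* has one type for each player, with marginals $\pi$ and $\alpha$. Both types are cautious. We use the next two facts repeatedly.

**Observation 2.1.** If $t_i$ deems $(b,t_j)\gg(c,t_j)$ for every $t_j\in T_j(t_i)$, then $\mu(t_i)$ deems $b\gg c$, and so $e_b>_{\mu(t_i)}e_c$.

**Observation 2.2.** If a full-support belief $\mu$ deems $\pi_1\gg\dots\gg\pi_{n_j}$, then $\ge_\mu$ and $\ge_\pi$ coincide.

The first holds because the level of a choice is the least level of a pair containing it. For the second, let the first nonzero entry of $g$ be at $\pi_k$. The expectation of $g$ is zero before the level of $\pi_k$, and it has the sign of $g(\pi_k)$ at that level.

## 3 Epistemic Model with Incomplete Information

**Definition 3.1 (Model with incomplete information; Liu, 2018).** A *model with incomplete information* $(\Theta_i,w_i,\beta_i)_{i=1,2}$ consists of finite nonempty sets of types $\Theta_i$ and, for each $\theta_i\in\Theta_i$, a utility function $w_i(\theta_i)\in V_i$ and a lexicographic belief $\beta_i(\theta_i)$ on $C_j\times\Theta_j$. The marginal on $C_j$ is $\mu(\theta_i)$, and the preferences of $\theta_i$ are those of $(w_i(\theta_i),\mu(\theta_i))$.

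### 3.1 Conditions on distances

**Definition 3.2 (Distance).** A *distance* for player $i$ is a map $d_i$ from $V_i\times V_i$ to a linearly ordered set with least element $0$, such that $d_i(u,u)=0$ for all $u$. The first argument is the original utility function. The distance is

(a) *symmetric* if $d_i(u,v)=d_i(v,u)$ for all $u,v$;

(b) *translation invariant* if $d_i(u,v)$ depends only on $v-u$;

(c) *additive* if $d_i(u,v)=\sum_{c\in C_i}\psi_c(v(c)-u(c))$ for some functions $\psi_c:\mathbb R^{C_j}\to[0,\infty)$ with $\psi_c(0)=0$.

Neither continuity nor the triangle inequality is assumed. Every additive distance is translation invariant.

Fix $u\in V_i$. A function $v$ is *closest for* $(c,\mu)$ if it minimizes $d_i(u,\cdot)$ among all functions in $V_i$ that make $c$ optimal under $\mu$. When it exists, the minimum is denoted by $D_i(c,\mu;u)$. We omit $u$ when it is clear. A belief $\mu$ is *regular* for $u$ if it has full support and a closest function exists for every $c\in C_i$. Closest functions depend on $\mu$ only through $\ge_\mu$.

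**Definition 3.3 (Faithful distance).** A distance $d_i$ is *faithful* if, for every $u\in V_i$, every full-support belief $\mu$ is regular and
$$D_i(b,\mu;u)<D_i(c,\mu;u)\iff u(b)>_\mu u(c)\qquad\text{for all }b,c\in C_i.$$

### 3.2 Conditions on types

Fix a game $(u_1,u_2)$ and a pair of distances $d=(d_1,d_2)$.

**Definition 3.4 (Closest-utility model).** A model with incomplete information is a *closest-utility model* if every type $\theta_i$ satisfies the following conditions.

(a) *Caution.* If $\theta_j$ occurs in a pair deemed possible by $\theta_i$, then for every $c\in C_j$ type $\theta_i$ deems possible some $(c,\theta_j')$ with $\beta_j(\theta_j')=\beta_j(\theta_j)$.

(b) *$u$-centered belief.* Suppose that $\theta_i$ deems $(b,\theta_j)$ and $(c,\theta_j')$ possible and that $\beta_j(\theta_j)=\beta_j(\theta'_j)$. If $d_j(u_j,w_j(\theta_j))<d_j(u_j,w_j(\theta_j'))$, then $\theta_i$ deems $(b,\theta_j)\gg(c,\theta_j')$.

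(c) *Rationality under the closest utility function.* If $\theta_i$ deems $(c,\theta_j)$ possible, then $w_j(\theta_j)$ is closest for $(c,\mu(\theta_j))$.

Conditions (a) and (b) are those of Liu's characterization of proper rationalizability. Condition (c) is the one of Perea and Roy that she weakened.

**Definition 3.5 (Adequacy).** A choice of player $i$ is *$d$-rationalizable* if it is optimal for a type $\theta_i$ with $w_i(\theta_i)=u_i$ in some closest-utility model. We then say that the model *supports* the choice. The pair $d$ is *adequate* for $G$ if, in every game on $G$ and for both players, the $d$-rationalizable choices are exactly the properly rationalizable ones.

It is convenient to express these conditions with complete information. Call a model with complete information *$d$-ordered* if every type $t_i$ is cautious and, for every $t_j\in T_j(t_i)$, the belief $\mu(t_j)$ is regular for $u_j$ and
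$$D_j(b,\mu(t_j))<D_j(c,\mu(t_j))\ \Longrightarrow\ t_i\text{ deems }(b,t_j)\gg(c,t_j).\tag{1}$$

**Lemma 3.1 (Reduction).**

(a) For every closest-utility model there is a $d$-ordered model in which each player has the same set of marginals.

(b) Select a closest function for each choice and regular belief of each player. For every $d$-ordered model there is a closest-utility model that uses only $u_1,u_2$ and selected functions, and that contains, for each $t_i$, a type with utility function $u_i$ and marginal $\mu(t_i)$.

Hence a choice is $d$-rationalizable if and only if it is optimal for a type in some $d$-ordered model. If both distances are faithful, the $d$-ordered models are exactly the proper ones. So *every pair of faithful distances is adequate*.

## 4 Characterizations and Their Limits

### 4.1 With translation invariance: asymmetry is necessary

**Theorem 4.1 (Impossibility).** Let $d$ be adequate for $G$ and let $n_i\ge3$. Then $d_i$ is not both symmetric and translation invariant.

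No assumption is made on $d_j$. For the quantitative version, let $K\ge1$ and define a weighted form of Hamming's (1950) distance:
$$h^K(u,v)=\#\{(c,y):v(c,y)<u(c,y)\}+K\cdot\#\{(c,y):v(c,y)>u(c,y)\}.$$
It is additive and satisfies $h^K(u,v)\le K\,h^K(v,u)$.

**Theorem 4.2 (The sharp threshold).** Let $K\ge1$.

(a) Let $d$ be adequate for $G$ and let $n_i\ge3$. If $d_i$ is additive and $d_i(u,v)\le K\,d_i(v,u)$ for all $u,v\in V_i$, then $K>n_i-2$.

(b) If $K>n_i-2$, then $h^K$ is a faithful distance for player $i$.

For $n_i=2$, part (b) allows $K=1$. Thus a game form admits an adequate pair of symmetric translation invariant distances if and only if it is $2\times2$.

### 4.2 Without translation invariance: an ordinal metric and an exponential bound

Two utility functions are *equivalent* if they induce the same preferences on $C_i$ under every lexicographic belief. For instance, a positive affine transformation gives an equivalent function.

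**Theorem 4.3 (An ordinal metric).** Each player $i$ has a faithful integer-valued distance $d_i^*$ that is a metric on the equivalence classes of $V_i$. For every $u\in V_i$ there is a set of at most $2^{n_i}-1$ functions that contains $u$ and contains a closest function for every choice and belief.

Given $d$, call $W\subseteq V_1$ *sufficient for* $u_1$ if the following holds for every $u_2\in V_2$: each properly rationalizable choice in $(u_1,u_2)$ is supported by a closest-utility model with $w_1(\Theta_1)\subseteq W$. By Theorem 4.3 and Lemma 3.1(b), under $(d_1^*,d_2^*)$ every $u_1$ has a sufficient set of size at most $2^{n_1}-1$.

**Theorem 4.4 (Exponentially many utility functions).** Let $C_1=C_2=\{1,\dots,n\}$ with $n\ge3$, and let $u_1(c)=e_c$ for every $c$, so that player 1 receives 1 if the choices match and 0 otherwise. If $d$ is adequate for $G$ and $W$ is sufficient for $u_1$, then
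$$|W|\ge\frac{2^n-2}{n}.$$

Under Liu's weaker condition, $n$ functions are enough. Take $u_1$ and $n-1$ constant functions at distinct positive Euclidean distances from it. A constant function makes every choice optimal, so these functions meet the requirements of her Lemma 3.1 for all beliefs at once.

### 4.3 Proof of Theorem 4.1

Adequacy concerns only choices. The first two lemmas turn it into information about the distance, by varying the opponent's payoffs. Neither assumes translation invariance.

**Lemma 4.1 (Dominance).** Let $d$ be adequate, let $\mu$ be regular for $u_i\in V_i$, and let $b$ weakly dominate $c$ in $u_i$. Then $D_i(b,\mu;u_i)<D_i(c,\mu;u_i)$.

**Lemma 4.2 (Listings).** Let $d$ be adequate, let $u_i\in V_i$, and let $\pi$ be a listing of $C_j$. Define $u_j(\pi_k,x)=-k$ for all $k$ and all $x\in C_i$.

(a) The game $(u_i,u_j)$ has a properly rationalizable choice. In each of its $d$-ordered models, every type $t_i$ satisfies ${\ge_{\mu(t_i)}}={\ge_\pi}$.

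(b) The belief $\pi$ is regular for $u_i$.

Now let $d_i$ be translation invariant and write $d_i(u,u+\delta)=\rho(\delta)$. Fix a listing $\pi$ of $C_j$, a nonempty proper subset $A$ of $C_i$, and $s\in\mathbb R^{C_j}$. Call $\delta\in V_i$ *$(A,s)$-feasible* if some $c\notin A$ satisfies
$$\delta(c)-\delta(a)\ge_\pi s\qquad\text{for all }a\in A.$$
Such a perturbation lets an outside choice overcome a lead of $s$ held by the choices in $A$. Let $H^\pi_A(s)$ be the minimum of $\rho$ over the $(A,s)$-feasible perturbations.

**Lemma 4.3 (Shape of a cheapest perturbation).** Let $d$ be adequate and $d_i$ translation invariant.

(a) The minimum $H_A^\pi(s)$ exists and is nondecreasing in $s$ with respect to $\ge_\pi$.

(b) If $s'<_\pi s$ and $H^\pi_A(s')=H^\pi_A(s)$, then in every minimizer for $(A,s)$ all rows outside $A$ are identical.

**Proof of Theorem 4.1.** Suppose that $d_i$ is translation invariant and symmetric. Then $\rho(-\delta)=\rho(\delta)$. For $s>_\pi0$ put
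$$H^\pi(s)=\min_{a\in C_i}H^\pi_{\{a\}}(s)=\min\{\rho(\delta):\delta(c)-\delta(a)\ge_\pi s\text{ for some }a,c\in C_i\}.$$

*Step 1. $H^\pi$ is strictly increasing.* It is nondecreasing. Suppose that $0<_\pi s'<_\pi s$ and $H^\pi(s')=H^\pi(s)$. Let $\delta$ attain $H^\pi(s)$, with $\delta(c)-\delta(a)\ge_\pi s$. Then
$$H^\pi(s')\le H^\pi_{\{a\}}(s')\le H^\pi_{\{a\}}(s)\le\rho(\delta)=H^\pi(s),$$
so equality holds throughout. By Lemma 4.3(b), all rows of $\delta$ other than row $a$ coincide.

The perturbation $-\delta$ also attains $H^\pi(s)$, with the roles of $a$ and $c$ exchanged. So all rows other than row $c$ coincide as well. Since there is a third choice $b$, we get $\delta(c)=\delta(b)=\delta(a)$. This contradicts $\delta(c)-\delta(a)\ge_\pi s>_\pi0$.

*Step 2. If $s>_\pi0$ and $s>_{\pi'}0$, then $H^\pi(s)=H^{\pi'}(s)$.* Let $\delta$ attain $H^\pi(s)$, with $g=\delta(c)-\delta(a)\ge_\pi s$. Then $H^\pi(g)\le\rho(\delta)=H^\pi(s)$, and Step 1 gives $g=s$. Hence $g\ge_{\pi'}s$, and $H^{\pi'}(s)\le\rho(\delta)=H^\pi(s)$. Exchanging $\pi$ and $\pi'$ gives the reverse inequality.

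*Step 3.* Take distinct $y,y'\in C_j$. Let $\pi$ list $y$ before $y'$, and let $\pi'$ list $y'$ before $y$. Both $e_y$ and $e_{y'}$ are positive in both orders. Steps 1 and 2 give
$$H^\pi(e_y)>H^\pi(e_{y'})=H^{\pi'}(e_{y'})>H^{\pi'}(e_y)=H^\pi(e_y),$$
a contradiction. $\square$

### 4.4 Proof of Theorem 4.2

Write $n=n_i$.

**Proof of (a).** Fix a listing $\pi$ of $C_j$. Let $e$ and $z$ be the unit vectors of its first and last elements. If $r<r'$, then $re<_\pi r'e-z$. So for each $A$ the real open intervals
$$\big(H^\pi_A(re-z),\,H^\pi_A(re)\big),\qquad r>0,$$
are pairwise disjoint, and only countably many of them are nonempty. Choose $r>0$ such that the interval is empty for every nonempty proper $A\subset C_i$. Put $s=re$ and $m_A=H^\pi_A(s)$. Lemma 4.3(b) now applies to every $A$.

Let $1\le|A|\le n-2$ and let $\delta$ be a minimizer for $(A,s)$. There are at least two rows outside $A$, and they are identical. Replace one of them by zero. The result is still feasible, and by additivity its cost is no larger, so it is again a minimizer. Its rows outside $A$ are therefore identical too. We conclude that
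$$\delta(x)=0\quad(x\notin A),\qquad -\delta(a)\ge_\pi s\quad(a\in A).\tag{2}$$
For $a\in A$, the perturbation that keeps row $a$ of $\delta$ and is zero elsewhere is $(\{a\},s)$-feasible. Hence $\psi_a(\delta(a))\ge m_{\{a\}}$, and
$$m_A\ge\sum_{a\in A}m_{\{a\}}.\tag{3}$$

Choose $c$ with $m_{\{c\}}$ smallest, and let $\delta$ be a minimizer for $(\{c\},s)$. By (2), only row $c$ of $\delta$ is nonzero, and $-\delta(c)\ge_\pi s$. Let $A$ consist of $n-2$ choices other than $c$. Then $-\delta$ is $(A,s)$-feasible. By (2) it is not a minimizer for $(A,s)$, because it has a nonzero row outside $A$. Using (3),
$$K\,m_{\{c\}}=K\rho(\delta)\ge\rho(-\delta)>m_A\ge(n-2)\,m_{\{c\}}.$$
Since $m_{\{c\}}\ge0$, this forces $K>n-2$. $\square$

**Proof of (b).** Fix $u$ and $\mu$, and let $P(c)$ be the set of choices preferred to $c$ under $(u,\mu)$. Preferences form a weak order, so
$$u(b)>_\mu u(c)\iff|P(b)|<|P(c)|.\tag{4}$$
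We claim that a closest function exists and that $D_i(c,\mu)=\min\{|P(c)|,K\}$.

Let $c$ be optimal for $(v,\mu)$. If $v$ raises an entry of $u$, then $h^K(u,v)\ge K$. Otherwise $v(c)\le_\mu u(c)$, so every row in $P(c)$ must have been changed, and $h^K(u,v)\ge|P(c)|$.

For attainment, let $y$ have level 1 in $\mu$. Raising $u(c,y)$ far enough makes $c$ optimal at cost $K$. Lowering $u(a,y)$ far enough for each $a\in P(c)$ does so at cost $|P(c)|$. This proves the claim.

If $K>n-2$, then $k\mapsto\min\{k,K\}$ is strictly increasing on $\{0,\dots,n-1\}$. By (4), $h^K$ is faithful. $\square$

### 4.5 Proof of Theorem 4.3

The idea is to move the better choices to the bottom and count them. Symmetry creates a difficulty. Seen from the new function, the old one promotes bad choices, and so it must not be too near. We handle this by using smaller distances around functions that have more choices at the bottom.

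Write $n=n_i$. For $u\in V_i$, let $Z(u)$ be the set of choices $c$ such that every choice either has the same row as $c$ or strictly dominates $c$. Put $S(u)=C_i\setminus Z(u)$. The members of $Z(u)$, if any, have identical rows and are strictly dominated by every member of $S(u)$. Both sets are determined by the preferences under point beliefs, and hence by the equivalence class of $u$.

Call $v$ a *restriction* of $u$ if $S(v)\subsetneq S(u)$ and the two functions induce the same preferences on $S(v)$ under every belief. Define
$$d_i^*(u,v)=\begin{cases}0&\text{if }u\text{ and }v\text{ are equivalent},\\ n^2+n|S(u)|-|S(v)|&\text{if }v\text{ is a restriction of }u,\\ n^2+n|S(v)|-|S(u)|&\text{if }u\text{ is a restriction of }v,\\ 2n^2&\text{otherwise.}\end{cases}$$
The cases are mutually exclusive and depend only on equivalence classes. The function is symmetric. Its nonzero values lie in $[n^2,2n^2]$, so the triangle inequality holds.

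For $S\subsetneq S(u)$, let $u^S$ keep the rows of $u$ in $S$ and have all other entries equal to $\min u-1$. Then $S(u^S)=S$, and $u^S$ is a restriction of $u$.

Fix $u,\mu,c$. Let $k=|S(u)|$ and let $P(c)$ be as in (4), so that $P(c)\subseteq S(u)$. If $P(c)=\emptyset$, then $u$ is closest and $D_i(c,\mu)=0$. Otherwise we claim that $u^S$ with $S=S(u)\setminus P(c)$ is closest, so that
$$D_i(c,\mu)=n^2+(n-1)k+|P(c)|.\tag{5}$$

First, $c$ is optimal for $(u^S,\mu)$. If $c\in S(u)$, then $c$ is a best element of $S$ and strictly dominates the choices outside $S$. If $c\in Z(u)$, then $P(c)=S(u)$ and $u^S$ is constant. Moreover, $d_i^*(u,u^S)$ equals the right side of (5), which is at most $n^2+nk$.

Next, let $c$ be optimal for $(v,\mu)$. Then $v$ is not equivalent to $u$, and three cases remain.

- *$v$ is a restriction of $u$.* Either $S(v)=\emptyset$ or $c\in S(v)$, since otherwise $c$ is strictly dominated in $v$. In both cases $S(v)\cap P(c)=\emptyset$. So $|S(v)|\le k-|P(c)|$, and $d_i^*(u,v)$ is at least the right side of (5).
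- *$u$ is a restriction of $v$.* Then $d_i^*(u,v)\ge n^2+n(k+1)-k\ge n^2+nk$.
- *Neither is a restriction of the other.* Then $d_i^*(u,v)=2n^2\ge n^2+nk$.

This proves (5). Thus $D_i(c,\mu)$ is a strictly increasing function of $|P(c)|$, and $d_i^*$ is faithful by (4).

We used only $u$ and the functions $u^S$ with $S\subsetneq S(u)$, which makes $2^k$ functions. When $k=n$, the function $u^\emptyset$ is never used. So $2^n-1$ functions suffice in every case. $\square$

### 4.6 Proof of Theorem 4.4

No choice is dominated in the coordination payoff $u_1$, so Lemma 4.1 says nothing about it. The next lemma takes its place.

**Lemma 4.4 (Order along a listing).** In the setting of Theorem 4.4, let $d$ be adequate and let $\pi$ be a listing of $\{1,\dots,n\}$. If $k<l$ and $l\ge3$, then $D_1(\pi_k,\pi)<D_1(\pi_l,\pi)$.

**Proof of Theorem 4.4.** *Step 1. For every choice $c$ and listing $\pi$, the set $W$ contains a closest function for $(c,\pi)$.* Take $u_2$ as in Lemma 4.2. This game has a properly rationalizable choice, and hence a closest-utility model with $w_1(\Theta_1)\subseteq W$. By caution, any type of player 2 deems some pair $(c,\theta_1)$ possible. Then $w_1(\theta_1)$ is closest for $(c,\mu(\theta_1))$. By Lemmas 3.1(a) and 4.2(a), $\mu(\theta_1)$ induces the same order as $\pi$.

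*Step 2. A pair for each subset.* For each nonempty proper subset $A$ of $\{1,\dots,n\}$, fix an ordering $\sigma^A$ of $A$. Consider all pairs $(c,\pi)$ in which $c\notin A$ and the listing $\pi$ begins with $\sigma^A$. Let $(c^A,\pi^A)$ minimize $D_1(c,\pi)$ among these finitely many pairs, and let $v^A\in W$ be closest for $(c^A,\pi^A)$.

*Step 3. The map $A\mapsto(c^A,v^A)$ is injective.* Suppose that $A\ne B$ have the same image $(c,v)$. We may assume that there is some $b\in B\setminus A$. Let $\pi$ consist of $\sigma^A$ followed by the remaining elements in the order of $\pi^B$.

We check that $c$ is optimal for $(v,\pi)$. Take any choice $x$ and put $g=v(c)-v(x)$. We know that $g\ge_{\pi^A}0$ and $g\ge_{\pi^B}0$. If $g$ is nonzero somewhere on $A$, its first nonzero entry under $\pi$ is the same as under $\pi^A$. If $g$ vanishes on $A$, its first nonzero entry under $\pi$, if any, is the same as under $\pi^B$. In both cases $g\ge_\pi0$.

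Since $b\in B$ and $c\notin B$, the element $b$ precedes $c$ in $\pi^B$. Both lie outside $A$, so in $\pi$ they follow $\sigma^A$ and appear in the same order. As $A\neq\emptyset$, the position of $c$ is at least 3. Lemma 4.4 gives
$$D_1(b,\pi)<D_1(c,\pi)\le d_1(u_1,v)=D_1(c^A,\pi^A).$$
This contradicts the choice of $(c^A,\pi^A)$.

There are $2^n-2$ sets $A$, so $n|W|\ge2^n-2$. $\square$

## 5 Concluding Remarks

### 5.1 An exact count for faithful distances

A factor of about $n$ separates the bounds in Theorems 4.3 and 4.4, and we do not close this gap for adequate distances in general. For faithful distances, the number of functions needed to explain a single choice can be determined exactly.

**Proposition 5.1.** Let $u_1$ be as in Theorem 4.4, let $d_1$ be faithful, and fix $c\in C_1$. Any set containing a closest function for $(c,\mu)$ for every full-support $\mu$ has at least $2^{n-1}$ members. Under $d_1^*$, there is such a set with exactly $2^{n-1}$ members.

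**Proof.** For $A\subseteq\{1,\dots,n\}\setminus\{c\}$, let $\mu_A$ be the one-level belief with weights proportional to 2 on $A$ and 1 elsewhere. Suppose that $v$ is closest for both $(c,\mu_A)$ and $(c,\mu_B)$, and that $b\in B\setminus A$.

Under the two-level belief $(\mu_A,\mu_B)$, choice $c$ is optimal for $v$, while $u_1$ prefers $b$ to $c$. By faithfulness, some $v'$ with $d_1(u_1,v')<d_1(u_1,v)$ makes $b$ optimal under this belief, and hence under $\mu_A$. So $D_1(b,\mu_A)<D_1(c,\mu_A)$. But $u_1$ is indifferent between $b$ and $c$ under $\mu_A$, a contradiction. The $2^{n-1}$ beliefs $\mu_A$ therefore need distinct functions.

Under $d_1^*$ we have $S(u_1)=C_1$, and Section 4.5 uses only $u_1$ and the functions $u_1^S$ with $c\in S\subsetneq C_1$. $\square$

### 5.2 Replacing minima by infima

One might keep a symmetric real-valued distance and avoid the existence problem by using infima. For real-valued distances, let $\bar D_i(c,\mu;u)$ be the infimum of $d_i(u,v)$ over all $v$ that make $c$ optimal under $\mu$. Call a model *infimum-ordered* if all its types are cautious and satisfy (1) with $\bar D$ in place of $D$. The impossibility persists.

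**Proposition 5.2.** Let $d_1,d_2$ take values in $[0,\infty)$, let $n_i\ge3$, and let $d_i$ be symmetric and translation invariant. In some game on $G$, the choices optimal for types in infimum-ordered models differ from the properly rationalizable choices.

**Proof.** Suppose not. The proof of Lemma 4.1 then applies with $\bar D$ in place of $D$, infimum-ordered models in place of $d$-ordered ones, and full support in place of regularity. So $\bar D_i(b,\pi;u)<\bar D_i(c,\pi;u)$ for every listing $\pi$ whenever $b$ weakly dominates $c$ in $u$.

Fix $\pi$, with $e$ and $z$ as in Section 4.4, and define $H^\pi$ as in Section 4.3 but with an infimum. Let $0<_\pi s'<_\pi s$. Choose $\varepsilon>0$ with $2\varepsilon z\le_\pi s$ and $\varepsilon z\le_\pi s-s'$. For $a\ne b$, let $u^{ab}$ have row $s$ at $a$, row $\varepsilon z$ at $b$, and zero rows elsewhere.

Take any $\delta$ whose largest row $\delta(c)$ and smallest row $\delta(a)$ satisfy $\delta(c)-\delta(a)\ge_\pi s$. Let $b$ be a third choice. One of $\delta(c)-\delta(b)$ and $\delta(b)-\delta(a)$ is at least $\varepsilon z$. Replacing $\delta$ by $-\delta$ and exchanging $a$ and $c$ if necessary, we may assume that the first one is. Then $c$ is optimal for $(u^{ab}+\delta,\pi)$. Taking minima over the finitely many triples of distinct choices, we get
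$$H^\pi(s)\ge\min_{a,b,c}\bar D_i(c,\pi;u^{ab})>\min_{a,b}\bar D_i(b,\pi;u^{ab})\ge H^\pi(s').$$
The last inequality holds because optimality of $b$ for $u^{ab}+\delta'$ implies $\delta'(b)-\delta'(a)\ge_\pi s-\varepsilon z\ge_\pi s'$.

Thus $H^\pi$ is strictly increasing. The intervals $(H^\pi(re-z),H^\pi(re))$, $r>0$, then form an uncountable family of disjoint nonempty real intervals, which is impossible. $\square$

### 5.3 Continuity

Both of our constructions are discontinuous, and this cannot be avoided with real-valued distances. Let $d$ be adequate, and take $\pi,e,z$ as above. Let $u$ have row $z$ at $b$ and zero rows elsewhere, and let $c\ne b$. By Lemmas 4.1 and 4.2, $D_i(c,\pi;u)>0$. Yet adding $\varepsilon e$ to row $c$ makes $c$ optimal for every $\varepsilon>0$. So $d_i(u,\cdot)$ is discontinuous at $u$. This is the mechanism of Liu's Example 3.1.

### 5.4 Permissibility and iterated admissibility

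The other two concepts studied by Liu meet no such obstacle. Under the discrete metric, Definition 3.4(c) says two things: each choice is optimal for the paired type, and this type has utility function $u_j$ whenever the choice is optimal for $u_j$ under its belief. The condition implies belief in rationality, and the models constructed in Section 4.3 of Liu (2018) satisfy it.

It can therefore replace belief in rationality in her characterizations of permissibility and iterated admissibility (her Theorems 4.3 and 4.4). The discrete metric is symmetric and translation invariant. By our Theorem 4.1, her characterization of proper rationalizability admits no such strengthening once a player has three choices.

## 6 Proofs

**Proof of Lemma 3.1.** (a) Let $[\theta_i]$ be the class of types with the same belief as $\theta_i$, and take these classes as the new types. The belief of $[\theta_i]$ is the image of $\beta_i(\theta_i)$ under $(c,\theta_j)\mapsto(c,[\theta_j])$. Marginals are unchanged.

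Suppose that $[\theta_i]$ deems $[\theta_j]$ possible. By caution, for every $c$ the type $\theta_i$ deems possible some $(c,\theta_j')$ with $\theta_j'\in[\theta_j]$. So all new types are cautious, and all marginals have full support.

For every such possible pair, $w_j(\theta_j')$ is closest for $(c,\mu(\theta_j))$. Hence $\mu(\theta_j)$ is regular and $d_j(u_j,w_j(\theta_j'))=D_j(c,\mu(\theta_j))$. If $D_j(b,\mu(\theta_j))<D_j(c,\mu(\theta_j))$, then by $u$-centered belief every possible pair in $\{b\}\times[\theta_j]$ has a smaller level than every possible pair in $\{c\}\times[\theta_j]$. This gives (1).

(b) Suppose first that two types $t_j\ne t_j'$ have identical beliefs, and merge them. No marginal changes. For any $t_i$, the level of $c$ paired with the merged type is the minimum of the levels of $(c,t_j)$ and $(c,t_j')$. Each of the two types was deemed possible by $t_i$ either with all choices or with none, and both have the same values of $D_j$ when these are defined. So caution and (1) are preserved. After finitely many merges, distinct types have distinct beliefs.

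Let $v_{c,t_i}$ be the selected function for $(c,\mu(t_i))$, defined whenever $\mu(t_i)$ is regular. Let $\Theta_i$ consist of all pairs $(t_i,u_i)$ and $(t_i,v_{c,t_i})$, and put $w_i(t_i,v)=v$. Let $\beta_i(t_i,v)$ be the image of $\lambda_i(t_i)$ under
$$(c,t_j)\mapsto\big(c,(t_j,v_{c,t_j})\big).$$
This map is defined on all pairs deemed possible, is injective, and does not depend on $t_i$. So it preserves levels, and two new types have the same belief exactly when their first coordinates agree.

In Definition 3.4, condition (a) now follows from caution of $t_i$, condition (c) from the selection, and condition (b) from (1). The type $(t_i,u_i)$ has marginal $\mu(t_i)$. $\square$

**Proof of Lemma 4.1.** Fix $p\in C_j$. Define $u_j(p)=e_c$ and $u_j(y)=e_b$ for $y\ne p$.

*Proper rationalizability in this game.* In a proper model, every type of $i$ prefers $b$ to $c$. By Observation 2.1, every type of $j$ prefers each $y\ne p$ to $p$. So $p$ is not properly rationalizable.

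Some other choice of $j$ is properly rationalizable. To see this, let $\pi$ list $p$ last, and let $\alpha$ list $C_i$ from best to worst under $(u_i,\pi)$. Then $b$ precedes $c$ in $\alpha$. Under $\alpha$, player $j$ is indifferent among all $y\neq p$ and prefers them to $p$. Hence the model $(\pi,\alpha)$ is proper.

*A belief under which $b$ is no farther than $c$.* By adequacy, some $y\ne p$ is optimal for a type $t_j$ in a $d$-ordered model. By Observation 2.1, there is $t_i\in T_i(t_j)$ such that $t_j$ does not deem $(c,t_i)\gg(b,t_i)$. Put $\nu=\mu(t_i)$. Then $\nu$ is regular, and (1) gives $D_i(b,\nu)\le D_i(c,\nu)$.

*Combining the two beliefs.* Suppose, contrary to the lemma, that $D_i(c,\mu)\le D_i(b,\mu)$. We build a $d$-ordered model in which $p$ is optimal.

Player $j$ has one type $\tau$. Player $i$ has two types $t$ and $t'$, with marginals $\mu$ and $\nu$. Form a first list of all pairs $(x,t)$, in nondecreasing order of $D_i(x,\mu)$, with $(c,t)$ before $(b,t)$. Form a second list of all pairs $(x,t')$, in nondecreasing order of $D_i(x,\nu)$, with $(b,t')$ before $(c,t')$. The belief of $\tau$ consists of the following levels, in order:

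1. point masses on the pairs preceding $(c,t)$ in the first list;
2. point masses on the pairs preceding $(b,t')$ in the second list;
3. the distribution $\frac12(c,t)+\frac12(b,t')$;
4. one level for each remaining pair of the first list, and then one for each remaining pair of the second.

The levels in item 4 are point masses, with two exceptions. For $(b,t)$ we use $\frac12(b,t)+\frac12(c,t)$, and for $(c,t')$ we use $\frac12(c,t')+\frac12(b,t')$.

All three types are cautious. Levels increase strictly along each list, so $\tau$ satisfies (1). At every level, $b$ and $c$ have the same marginal probability. Hence every choice of $j$ is optimal for $\tau$. It follows that $u_j$ itself is closest for every choice, that $\mu(\tau)$ is regular, and that $D_j(\cdot,\mu(\tau))=0$. So (1) holds vacuously for $t$ and $t'$.

The model is $d$-ordered and $p$ is optimal for $\tau$. This contradicts adequacy. $\square$

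**Proof of Lemma 4.2.** (a) Let $\alpha$ list $C_i$ from best to worst under $(u_i,\pi)$. The model $(\pi,\alpha)$ is proper, so a properly rationalizable choice exists.

In a $d$-ordered model, let $t_j\in T_j(t_i)$. Then $\mu(t_j)$ is regular. Lemma 4.1, applied to player $j$, shows that $D_j(\pi_k,\mu(t_j))$ increases strictly with $k$. By (1) and Observation 2.1, $\mu(t_i)$ deems $\pi_1\gg\dots\gg\pi_{n_j}$. Observation 2.2 gives the claim.

(b) By (a) and adequacy, a $d$-ordered model exists. In it, some type $t_i$ is deemed possible by a type of $j$, so $\mu(t_i)$ is regular for $u_i$. The listing $\pi$ induces the same order and has full support, so it is regular too. $\square$

**Proof of Lemma 4.3.** (a) Let $u$ have row $s$ at every choice in $A$ and zero rows elsewhere. If some $c\notin A$ is optimal for $(u+\delta,\pi)$, then $\delta$ is $(A,s)$-feasible. Conversely, if $\delta$ is feasible, then a choice $c\notin A$ with the largest row $\delta(c)$ outside $A$ is optimal. Hence
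$$H_A^\pi(s)=\min_{c\notin A}D_i(c,\pi;u),$$
which exists by Lemma 4.2(b). Increasing $s$ shrinks the feasible set.

(b) Let $\delta$ be a minimizer for $(A,s)$, and let $c$ have its largest row outside $A$. Suppose that some $b\notin A$ has $\delta(b)<_\pi\delta(c)$. Let $z$ be the unit vector of the last element of $\pi$. Every $g>_\pi0$ satisfies $\varepsilon z\le_\pi g$ for all small $\varepsilon>0$. So we can choose $\varepsilon>0$ with
$$\varepsilon z\le_\pi\delta(c)-\delta(b)\qquad\text{and}\qquad\varepsilon z\le_\pi s-s'.$$

Obtain $u'$ from $u$ by replacing row $b$ with $\varepsilon z$. Then $c$ is optimal for $(u'+\delta,\pi)$, while $b$ weakly dominates $c$ in $u'$. By Lemmas 4.1 and 4.2(b),
$$D_i(b,\pi;u')<D_i(c,\pi;u')\le\rho(\delta).$$
So some $\delta'$ with $\rho(\delta')<\rho(\delta)$ makes $b$ optimal for $(u'+\delta',\pi)$. For every $a\in A$ we then have $\delta'(b)-\delta'(a)\ge_\pi s-\varepsilon z\ge_\pi s'$. Therefore $H_A^\pi(s')\le\rho(\delta')<H^\pi_A(s)$, a contradiction. $\square$

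**Proof of Lemma 4.4.** By Lemma 4.2(b), every listing is regular for every utility function of either player. Put $b=\pi_k$ and $c=\pi_l$, and define
$$u_2(\pi_1)=e_c,\qquad u_2(\pi_2)=e_b,\qquad u_2(\pi_r,x)=-r\quad(r\ge3,\ x\in C_1).$$

Since $k<l$ and $l\ge3$, player 2's choice $b$ strictly dominates her choice $c$. Consider a proper model. By Observation 2.1, every type of player 1 deems $b\gg c$, and so prefers his own choice $b$ to $c$. By Observation 2.1 again, every type of player 2 prefers $\pi_2$ to $\pi_1$. Thus $\pi_1$ is not properly rationalizable for player 2.

Suppose that $D_1(c,\pi)\le D_1(b,\pi)$. Let $\alpha$ list $C_1$ in nondecreasing order of $D_1(\cdot,\pi)$, with $c$ before $b$. Then $\pi_1$ is optimal for $(u_2,\alpha)$. For $r\ge2$, choice $\pi_r$ strictly dominates $\pi_{r+1}$ in $u_2$, so Lemma 4.1 gives
$$0=D_2(\pi_1,\alpha)\le D_2(\pi_2,\alpha)<D_2(\pi_3,\alpha)<\dots<D_2(\pi_n,\alpha).$$
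Hence the model $(\pi,\alpha)$ is $d$-ordered, and $\pi_1$ is $d$-rationalizable for player 2. This contradicts adequacy. $\square$
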